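\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\Sk}{\mathrm S}
\newcommand{\GS}{\mathrm{G_\sigma SS}}
\newcommand{\hGS}{\mathrm{\hat G_\sigma SS}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\title{Sharp Sample Complexity of Gaussian-Smoothed\\ Sliced Sinkhorn Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian-smoothed sliced divergences compare distributions through noisy one-dimensional projections. For a Wasserstein base and sub-Gaussian data, their double empirical version is known to converge at rate $O(n^{-1/2})$. We first extend this bound to the whole Sinkhorn family, under a moment condition and with a constant independent of the regularization $\varepsilon\ge0$. We then show that, for the quadratic cost and $\varepsilon>0$, the one-sample rate is polynomially faster, and we determine its exponent. For $K$-sub-Gaussian data and noise level $\sigma$, the worst-case error is $n^{-\gamma+o(1)}$ in every dimension, with an explicit $\gamma(K,\sigma,\varepsilon)\in(1/2,1]$. Two distinct thresholds $K_1<K_2$ appear, both in closed form. The error is of order $1/n$ below $K_1$, and this fails above $K_1$, but the exponent remains equal to one up to $K_2$. Whenever the exponent of the smoothed Wasserstein cost is less than one, $\gamma$ is strictly larger.
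\end{abstract}

\section{Introduction}

Sliced divergences compare two distributions on $\R^d$ by averaging a one-dimensional divergence over random projections, which makes them cheap to compute and to estimate \citep{nadjahi}. Adding Gaussian noise to the projected data makes the comparison differentially private \citep{rako}. \citet{alaya} studied the resulting Gaussian-smoothed sliced divergences through the \emph{double empirical distribution}, in which each projected observation receives one noise draw. Their main theorem bounds its expected error by $O(n^{-1/2})$ under a sub-Gaussian tail condition. That theorem covers only the Wasserstein base. The Sinkhorn base appears in their experiments, and its analysis is left open.

We improve their theorem in two steps. Theorem~\ref{thm:uniform} gives the rate $n^{-1/2}$ for all Sinkhorn divergences at once, the Wasserstein cost being the case $\varepsilon=0$, and it needs only moments. Theorem~\ref{thm:main}, our main result, concerns the quadratic cost with $\varepsilon>0$. Under the tail condition of \citet{alaya}, it replaces the exponent $1/2$ by the optimal one, and it locates the exact threshold for the rate $1/n$.

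\paragraph{Comparison with previous works.}
For the Wasserstein base, the rate $n^{-1/2}$ under $q>2p$ moments is known \citep{staudt,tran}, so the case $\varepsilon=0$ of Theorem~\ref{thm:uniform} is not new. \citet{nadjahi} have a bound free of $\varepsilon$ for sliced Sinkhorn divergences on compact domains. The rate $1/n$ for the Sinkhorn divergence between a measure and its empirical version is due to \citet{delbarrio}, and the limit law to \citet{goldfeld} and \citet{gonzalez}. These results also assume compact support, which a Gaussian-smoothed measure never has. For sub-Gaussian measures, \citet{mena} give $O(n^{-1/2})$ for the entropic cost. \citet{delbarrio} improve the bias to $o(n^{-1/2})$ and ask in their Remark~3.5 whether it is $O(1/n)$. Our lower bounds show that it need not be.

The closest sharp result is that of \citet{block}, who found the exponent for the smoothed, unregularized quadratic cost on the line. It has a single transition, at $K=\sigma$. We borrow their idea of using two-point and lacunary laws for lower bounds. Distribution functions no longer determine the optimal coupling explicitly when $\varepsilon>0$, so we work with the Markov chain of entropic self-transport, whose operator also appears in \citet{gonzalez}. We study it by large deviations, in the spirit of \citet{bernton}, and by paths over energy barriers, in the spirit of \citet{holley}. The main new step is the exact solution of the resulting extremal problem over all smoothed sub-Gaussian laws.

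\paragraph{Layout of the paper.}
Section~\ref{sec:prelim} contains the definitions. Section~\ref{sec:theory} states the results and describes the role of the noise level. Section~\ref{sec:conclusion} lists what remains open. Proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $u_d$ for the uniform law on $\mathbb S^{d-1}$ and $\mathcal N_\sigma=\mathcal N(0,\sigma^2)$, where $\sigma>0$. For $X\sim\mu$, the law of $u^\top X$ is $\mathcal R_u\mu$, and
\[
\mu_u^\sigma=\mathcal R_u\mu*\mathcal N_\sigma,\qquad
m_q(\mu)=\Big(\int\E|u^\top X|^q\,u_d(du)\Big)^{1/q}.
\]
The sub-Gaussian class $\mathcal G_d(K,A)$ consists of the laws on $\R^d$ such that
\[
\E e^{t^\top X}\le Ae^{K^2\|t\|^2/2}\qquad\text{for all }t\in\R^d.
\]
It contains every law with $\E e^{\|X\|^2/(2K^2)}\le A$.

\paragraph{Sinkhorn divergence.}
For $p\ge1$, $\varepsilon\ge0$ and laws $\alpha,\beta$ on $\R$ with finite $p$-th moments, let
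\[
\OT_{p,\varepsilon}(\alpha,\beta)=\inf_{\pi\in\Pi(\alpha,\beta)}\Big\{\int|x-y|^p\,d\pi+\varepsilon\,\mathrm{KL}(\pi\,|\,\alpha\otimes\beta)\Big\},
\]
where $\Pi(\alpha,\beta)$ is the set of couplings. The Sinkhorn divergence \citep{genevay,feydy} is
\[
\Sk_{p,\varepsilon}(\alpha,\beta)=\OT_{p,\varepsilon}(\alpha,\beta)-\tfrac12\OT_{p,\varepsilon}(\alpha,\alpha)-\tfrac12\OT_{p,\varepsilon}(\beta,\beta).
\]
In particular $\Sk_{p,0}=\mathrm W_p^p$.

\begin{definition}
The Gaussian-smoothed sliced Sinkhorn divergence is
\[
\GS_{p,\varepsilon}(\mu,\nu)=\int\Sk_{p,\varepsilon}(\mu_u^\sigma,\nu_u^\sigma)\,u_d(du).
\]
\end{definition}
For $\varepsilon=0$ this is the quantity $\mathrm{G_\sigma SW}^p$ of \citet{alaya}.

\section{Theoretical properties}\label{sec:theory}

\subsection{Double empirical divergence}

Let $X_i\sim\mu$, $Y_i\sim\nu$ and $Z_i,Z_i'\sim\mathcal N_\sigma$, $1\le i\le n$, be independent. Following \citet{alaya}, for a direction $u$ put
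\[
\hat{\hat\mu}_n=\frac1n\sum_{i=1}^n\delta_{u^\top X_i+Z_i},\qquad
\hat{\hat\nu}_n=\frac1n\sum_{i=1}^n\delta_{u^\top Y_i+Z'_i}.
\]

\begin{definition}
The two-sample and one-sample double empirical divergences are
\[
\hGS_{p,\varepsilon}(\hat\mu_n,\hat\nu_n)=\int\Sk_{p,\varepsilon}(\hat{\hat\mu}_n,\hat{\hat\nu}_n)\,u_d(du),\qquad
\hGS_{p,\varepsilon}(\hat\mu_n,\nu)=\int\Sk_{p,\varepsilon}(\hat{\hat\mu}_n,\nu_u^\sigma)\,u_d(du).
\]
\end{definition}
Expectations are over both the data and the noise. For fixed $u$, $\hat{\hat\mu}_n$ is the empirical measure of $n$ independent draws from $\mu_u^\sigma$.

\subsection{Sample complexity}

We begin with a bound valid for every order and every regularization.

\begin{theorem}\label{thm:uniform}
Let $p\ge1$ and $q>2p$. For all $d,n\ge1$, $\sigma>0$ and $\varepsilon\ge0$,
\[
\E\big|\hGS_{p,\varepsilon}(\hat\mu_n,\hat\nu_n)-\GS_{p,\varepsilon}(\mu,\nu)\big|
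\le C_{p,q}\,\frac{(m_q(\mu)+m_q(\nu)+\sigma)^p}{\sqrt n}.
\]
The same bound holds for $\hGS_{p,\varepsilon}(\hat\mu_n,\nu)$.
\end{theorem}

The one-sample bound with $\varepsilon=0$ and $\nu=\mu$ recovers the rate of \citet{alaya}. We now fix $p=2$ and $\varepsilon>0$, and look for the true order of
\[
\mathcal E_n(\mu)=\E\big[\hGS_{2,\varepsilon}(\hat\mu_n,\mu)\big].
\]
Define $\lambda\in(0,1)$ and two thresholds $K_1<K_2$ by
\[
\frac1\lambda-\lambda=\frac{\varepsilon}{2\sigma^2},\qquad
K_1^2=\frac{\sigma^2}{\lambda(2+\lambda)},\qquad
K_2^2=\frac{\sigma^2(1+\lambda)}{2\lambda}.
\]
With $\kappa=K_2^2/K^2$, set
\begin{equation}\label{eq:gamma}
\gamma=\begin{cases}
1,&\kappa\ge1,\\[1mm]
\dfrac12+\dfrac{2\lambda\kappa}{\lambda(1+\kappa)^2+(1-\kappa)^2},&\dfrac{1-\lambda}{1+\lambda}\le\kappa\le1,\\[4mm]
\dfrac12+\dfrac{(1+\lambda)\kappa}{2},&\kappa\le\dfrac{1-\lambda}{1+\lambda}.
\end{cases}
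\end{equation}

\begin{theorem}\label{thm:main}
Fix $\sigma,\varepsilon,K>0$ and $A\ge2$. In every dimension $d\ge1$ the following hold.
\begin{enumerate}
\item[(a)] If $K<K_1$, then $\sigma^2/n\le\mathcal E_n(\mu)\le C/n$ for all $\mu\in\mathcal G_d(K,A)$ and all $n$.
\item[(b)] If $K>K_1$, there is $\mu\in\mathcal G_d(K,A)$ with $n\,\mathcal E_n(\mu)\to\infty$.
\item[(c)] For every $K$ and every $\gamma'<\gamma$, we have $\mathcal E_n(\mu)\le Cn^{-\gamma'}$ for all $\mu\in\mathcal G_d(K,A)$ and all $n$. The exponent is optimal:
\[
\sup_{\mu\in\mathcal G_d(K,A)}\mathcal E_n(\mu)=n^{-\gamma+o(1)}.
\]
Moreover, a single law in the class satisfies $\limsup_n n^{\gamma'}\mathcal E_n(\mu)=\infty$ for all $\gamma'>\gamma$.
\end{enumerate}
The constants depend only on $K,A,\sigma,\varepsilon$ and, in (c), on $\gamma'$.
\end{theorem}

Here is the idea of the proof. The entropic coupling of $\mu_u^\sigma$ with itself defines a reversible Markov chain on $\R$. The error is governed by the Dirichlet form of this chain and by the diagonal of its kernel. At large scales the chain follows a monotone map. For $K<K_1$, the origin is the only fixed point of this map, and the kernel has finite trace. For $K_1<K<K_2$, a distant cluster of data can create a fixed point that the chain leaves quickly, and each such point adds a term of order $1/n$. For $K>K_2$, distant clusters can trap the chain, and the deepest possible trap determines $\gamma$.

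\begin{remark}
\citet{alaya} assume that $\int_0^\infty e^{2\xi^2/(\sigma\vartheta)^2}\mathbf P[\|X\|>\xi]\,d\xi<\infty$ for some $\vartheta>\sqrt2$. Such a law lies in $\mathcal G_d(K,A)$ for any $K>\sigma\vartheta/2$ and a suitable $A$. Since $\gamma>1/2$, part (c) gives a polynomial gain for every law they consider. Part (a) applies to all bounded data, at any noise level.
\end{remark}

\begin{remark}
The lower bounds in (b), and in (c) for $K>K_2$, are proved for the bias $\E\,\OT_{2,\varepsilon}(\beta_n,\beta)-\OT_{2,\varepsilon}(\beta,\beta)$, where $\beta=\mu_u^\sigma$ and $\beta_n=\hat{\hat\mu}_n$. Since $\gamma\to1/2$ as $K\to\infty$, no exponent above $1/2$ is valid for this bias over all sub-Gaussian laws.
\end{remark}

\subsection{Noise-level dependencies}

We have $K_1^2>\max(\sigma^2/3,\varepsilon/6)$. Enough noise, or enough regularization, therefore always gives the rate $1/n$. For example, part (a) covers the setting $\mu=\mathcal N(0,\mathbf I_d)$, $\sigma=3$ used by \citet{alaya}, with a constant independent of $d$.

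As $\sigma\to0$, both $K_1^2$ and $K_2^2$ tend to $\varepsilon/4$. As $\varepsilon\to0$, they tend to $\sigma^2/3$ and $\sigma^2$, and for $K>\sigma$,
\[
\gamma\longrightarrow\gamma_0=\frac{(\sigma^2+K^2)^2}{2(\sigma^4+K^4)}.
\]
This is the exponent of \citet{block} for the squared Wasserstein distance. For every $\varepsilon>0$ we have $\gamma>\gamma_0$; see \eqref{eq:compare}. In particular, for $\sigma<K\le K_2$, regularization removes the polynomial loss entirely. The rate in (a) is also unattainable with the Wasserstein base, whose error is of order $(\log\log n)/n$ already for $\mu=\delta_0$ \citep{bobkov}.

\section{Conclusion}\label{sec:conclusion}

The rate $n^{-1/2}$ for the double empirical distribution holds uniformly over the Sinkhorn family. For the quadratic cost and fixed $\varepsilon>0$, we found the optimal one-sample exponent on every sub-Gaussian class, and the threshold for the rate $1/n$. We have not decided whether that rate holds at $K=K_1$, nor identified the factor $n^{o(1)}$ above $K_1$. The dependence of the constants in Theorem~\ref{thm:main} on $\varepsilon$, and its analogues for two samples or for $p\neq2$, are not addressed here.

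\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:uniform}}

Write $\OT=\OT_{p,\varepsilon}$ and $\|\zeta\|_q=(\int|y|^qd\zeta)^{1/q}$. Let $F_\beta$ be the distribution function of $\beta$, and $H_\beta=\min(F_\beta,1-F_\beta)$. We claim that, for laws $\alpha,\beta,\zeta$ with finite $q$-th moments and $H_\beta>0$,
\begin{equation}\label{eq:stability}
|\OT(\alpha,\zeta)-\OT(\beta,\zeta)|\le C_{p,q}\int|F_\alpha-F_\beta|\Big(|x|^{p-1}+\|\zeta\|_q^{p-1}H_\beta^{-(p-1)/q}\Big)dx.
\end{equation}

Clip the three laws to $[-N,N]$. This preserves their distribution functions on $(-N,N)$ and does not increase $\|\zeta\|_q$. Clipping a coupling increases neither its cost nor its relative entropy. Together with weak lower semicontinuity, this shows that the clipped values of $\OT$ converge as $N\to\infty$. So it suffices to treat the clipped laws. We may also assume $\varepsilon>0$, since $\OT_{p,\varepsilon}\to\mathrm W_p^p$ for compactly supported laws, by block approximation of an optimal plan \citep{carlier}.

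Let $\alpha_t=(1-t)\beta+t\alpha$, and let $f_t,g_t$ be optimal potentials for $(\alpha_t,\zeta)$, extended so that
\[
Q_x(dy)=e^{(f_t(x)+g_t(y)-|x-y|^p)/\varepsilon}\zeta(dy)
\]
is a probability measure for every $x$. By duality, $\int f_t\,d(\alpha-\beta)$ is a subgradient of the convex Lipschitz function $t\mapsto\OT(\alpha_t,\zeta)$. The left side of \eqref{eq:stability} is thus at most $\int_0^1\int|f_t'|\,|F_\alpha-F_\beta|\,dx\,dt$.

For $x<x'$, the ratio $dQ_{x'}/dQ_x$ is nondecreasing, because $|\cdot|^p$ is convex. Hence $\int y_+^q\,dQ_x$ is nondecreasing in $x$ and $\int y_-^q\,dQ_x$ is nonincreasing. Since $\int Q_x\,d\alpha_t(x)=\zeta$ and $\alpha_t\ge(1-t)\beta$, we obtain
\[
\int|y|^q\,dQ_x\le\frac{\|\zeta\|_q^q}{(1-t)H_\beta(x)}.
\]
Now $|f_t'(x)|\le p\int|x-y|^{p-1}dQ_x$ almost everywhere, and $(1-t)^{-(p-1)/q}$ is integrable. This proves \eqref{eq:stability}.

Fix $u$ and let $m=\|\mu_u^\sigma\|_q+\|\nu_u^\sigma\|_q$. In each of the three terms of $\Sk_{p,\varepsilon}$, replace the empirical measures by their population laws one at a time. At each step, $\alpha$ is the empirical measure of $\beta$, and
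\[
\E|F_\alpha-F_\beta|^2\le H_\beta/n,\qquad \E\|\zeta\|_q^{2p-2}\le m^{2p-2},\qquad H_\beta(x)\le\min\{1,(m/|x|)^q\}.
\]
By Cauchy--Schwarz and $q>2p$, the right side of \eqref{eq:stability} has expectation at most $C_{p,q}m^p/\sqrt n$. Integrate over $u$ and apply Jensen's inequality. \qed

\subsection{Proof of Theorem~\ref{thm:main}: the self-transport chain}

From now on $\OT=\OT_{2,\varepsilon}$ and $\Sk=\Sk_{2,\varepsilon}$. Put
\[
\tau=\frac\varepsilon2,\quad c(x,y)=\frac{(x-y)^2}{2\tau},\quad w(x)=1+|x|,\quad s=\sigma^2(1+\lambda),\quad r=\frac s\lambda=2K_2^2.
\]
Then $r=s+\tau$, $1/s+1/r=1/\sigma^2$ and $r>2\sigma^2$.

Every projection of a law in $\mathcal G_d(K,A)$ lies in $\mathcal G_1(K,A)$. We therefore consider $\eta\in\mathcal G_1(K,A)$ and $\beta=\eta*\mathcal N_\sigma$, with density $\rho=e^{-V}$ and empirical measure $\beta_n$. Constants $C$ may change from line to line and do not depend on $\eta$ or $n$.

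We use the following form of duality \citep[see][Section~2]{delbarrio}. For sub-Gaussian $\alpha,\beta$,
\begin{equation}\label{eq:dual}
\varepsilon^{-1}\OT(\alpha,\beta)=\max_{f\in L^1(\alpha),\,g\in L^1(\beta)}\Big\{\int f\,d\alpha+\int g\,d\beta-\iint e^{f(x)+g(y)-c(x,y)}d\alpha\,d\beta+1\Big\}.
\end{equation}
There is a unique maximizing pair with $\int f\,d\alpha=\int g\,d\beta$ for which $e^{f(x)+g(y)-c(x,y)}$ integrates to one in either variable, for every value of the other. The two integrals $\int f\,d\alpha$ and $\int g\,d\beta$ are then nonnegative, and $f=g$ if $\alpha=\beta$. As in \citet{mena}, this pair satisfies
\begin{equation}\label{eq:apriori}
\int e^{x^2/L}\,d(\alpha+\beta)\le L\quad\Longrightarrow\quad |f|,|g|\le C_Lw^2.
\end{equation}
Indeed, Jensen's inequality gives $f(x)\le\int c(x,y)\,d\beta(y)$. Hence $e^{-g(y)}\le\int e^{C_L(1+|x|w(y))}d\alpha(x)\le e^{C_Lw(y)^2}$, and the roles of $f$ and $g$ can be exchanged.

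Let $\chi$ be the potential for $(\beta,\beta)$, and define
\[
\phi=V-\chi,\qquad \Psi(x,y)=\phi(x)+\phi(y)+c(x,y),\qquad P(x,y)=e^{\chi(x)-\phi(y)-c(x,y)}.
\]
The optimal self-coupling $\pi$ has the symmetric density $e^{-\Psi(x,y)}=\rho(x)P(x,y)$. Thus $Pg(x)=\int P(x,y)g(y)\,dy$ is a self-adjoint Markov operator on $L^2(\beta)$. It is positive semidefinite, because the kernel $e^{-c}$ is. Write $\Var_x$ for the variance under $P(x,\cdot)$, and
\[
\mathcal D(G)=\int\Var_x(G)\,d\beta(x)=\iint\big(G(y)-PG(x)\big)^2e^{-\Psi(x,y)}dx\,dy.
\]

\begin{lemma}\label{lem:estimates}
The function $V(x)-x^2/(2\sigma^2)$ is concave, and
\begin{equation}\label{eq:entropy}
V(x)\ge\frac{m^2}{2K^2}+\frac{(x-m)^2}{2\sigma^2}-C,\qquad m=x-\sigma^2V'(x).
\end{equation}
The functions $V,\phi,\chi$ are bounded in absolute value by $Cw^2$, and their derivatives by $Cw$. Moreover, for $k\ge1$,
\[
V(x),\phi(x)\ge \frac{x^2}C-C,\qquad P(x,y)\le C\big(w(x)+w(y)\big),\qquad P(w^k)\le C_kw^k.
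\]
\end{lemma}

\begin{proof}
Both $x^2/(2\sigma^2)-V$ and $x^2/(2\tau)-\chi$ are logarithms of Laplace transforms, hence smooth and convex. Let $Q$ be the conditional law of $X\sim\eta$ given $X+Z=x$. Its mean is $m$, and
\[
V(x)=\mathrm{KL}(Q|\eta)+\frac{\E_Q(x-X)^2}{2\sigma^2}+\log(\sqrt{2\pi}\sigma).
\]
The variational formula for entropy gives $\mathrm{KL}(Q|\eta)\ge\sup_t(tm-K^2t^2/2)-\log A$. This proves \eqref{eq:entropy} and the lower bound on $V$. Jensen's inequality gives $V\le Cw^2$, and \eqref{eq:apriori} gives $|\chi|\le Cw^2$. The derivative bounds follow from convexity, using chords of length $w(x)$.

Consequently $\log P(x,\cdot)$ varies by at most $C$ on an interval of length $1/(w(x)+w(y))$ around $y$. As $P(x,\cdot)$ integrates to one, this bounds $P(x,y)$. Since $P(x,x)=e^{V(x)-2\phi(x)}$, the lower bound on $\phi$ follows. Finally $P(x,y)\le\exp(Cw(x)^2-y^2/C)$, which gives the moment bounds.
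\end{proof}

For a finitely supported law $\alpha$, decompose $\varepsilon^{-1}\Sk(\alpha,\beta)=\mathbf I(\alpha)+\mathbf{II}(\alpha)$, where
\[
\mathbf I(\alpha)=\frac{\OT(\alpha,\beta)}\varepsilon-\int\chi\,d(\alpha+\beta),\qquad
\mathbf{II}(\alpha)=\int\chi\,d\alpha-\frac{\OT(\alpha,\alpha)}{2\varepsilon}.
\]
In \eqref{eq:dual}, write the second potential as $\chi+g$ and optimize over the first. Since $\int Pg\,d\beta=\int g\,d\beta$, this gives
\begin{equation}\label{eq:semidual}
\mathbf I(\alpha)=\max_g\Big\{-\int Pg\,d(\alpha-\beta)-\int\big(\log Pe^g-Pg\big)\,d\alpha\Big\},
\end{equation}
where $g$ ranges over functions of at most quadratic growth.

\begin{lemma}\label{lem:II}
Both $\mathbf I$ and $\mathbf{II}$ are nonnegative, and $\E\,\Sk(\beta_n,\beta)\ge\sigma^2/n$. For $0<a\le1$,
\[
\E\,\mathbf{II}(\beta_n)\le\frac{1}{2an^a}\int P(x,x)^a\rho(x)^{1-a}\,dx.
\]
\end{lemma}

\begin{proof}
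Taking $g=0$ gives $\mathbf I\ge0$. For $\mathbf{II}$ we use positive definiteness, following \citet{feydy}. Let $f$ be the potential for $(\alpha,\alpha)$. The finite measures $e^f\alpha$ and $e^\chi\beta$ have norm one for the bilinear form with kernel $e^{-c}$. Their inner product is $\int e^{f-\chi}d\alpha$, which is therefore at most one. By Jensen's inequality, $\mathbf{II}=\int(\chi-f)\,d\alpha\ge0$.

Translating $\alpha$ so that it has the mean of $\beta$ decreases $\Sk(\alpha,\beta)$ by exactly the squared difference of the means. The result is nonnegative, so $\E\,\Sk(\beta_n,\beta)\ge\Var(\beta)/n\ge\sigma^2/n$.

Put $h=e^{2\chi}/n$, so that $h(x)=P(x,x)/(n\rho(x))$. Use $f=g=\chi-\frac12\log_+h$ in \eqref{eq:dual} for $(\beta_n,\beta_n)$. The off-diagonal part of the double integral has expectation at most one, since $f\le\chi$. Hence
\[
2\E\,\mathbf{II}(\beta_n)\le\int\big(\log_+h+\min(1,h)\big)\,d\beta\le\frac1a\int h^a\,d\beta.\qedhere
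\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: large-scale profiles}

Take laws $\eta_j\in\mathcal G_1(K,A)$, with associated functions $V_j,\phi_j,\chi_j$, and real numbers with $|R_j|\to\infty$. By Lemma~\ref{lem:estimates} and the Arzel\`a--Ascoli theorem, $R_j^{-2}(V_j,\phi_j,\chi_j)(R_j\,\cdot)$ converges locally uniformly along a subsequence. We call any such limit a \emph{profile}. Profiles are locally Lipschitz, and the set of profiles is invariant under $f\mapsto D^{-2}f(D\,\cdot)$ for $D\ne0$.

When discussing a profile, we write $V,\phi,\chi,\Psi$ without an index for the limiting functions. They vanish at the origin, $V$ and $\phi$ lie between $x^2/C$ and $Cx^2$, and $V-x^2/(2\sigma^2)$ is concave. Laplace's method gives
\begin{equation}\label{eq:profile}
V=\phi+\chi,\qquad \chi(x)=\min_y\{\phi(y)+c(x,y)\}.
\end{equation}
Derivatives of concave functions converge wherever the limit is differentiable. Passing to the limit in \eqref{eq:entropy}, and then taking one-sided limits, yields
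\begin{equation}\label{eq:entropy2}
V(x)\ge\frac{m^2}{2K^2}+\frac{(x-m)^2}{2\sigma^2},\qquad m=x-\sigma^2V'_\pm(x).
\end{equation}

Let $T(x)$ be the set of minimizers in \eqref{eq:profile}, with least element $T_-(x)$ and greatest element $T_+(x)$. Its graph is closed. Adding two optimality inequalities shows that $T$ is monotone: $T_+(x)\le T_-(x')$ for $x<x'$. The one-sided derivatives satisfy
\begin{equation}\label{eq:foc}
\chi'_\pm(x)=\frac{x-T_\pm(x)}\tau,\qquad
\phi'_-(y)\le\frac{x-y}\tau\le\phi'_+(y)\quad\text{for }y\in T(x).
\end{equation}
We call $z$ a \emph{fixed point} if $z\in T(z)$, or equivalently $\phi(z)=\chi(z)$. The origin is a fixed point, and $V'(0)=0$.

\begin{lemma}[Comparison with a Gaussian]\label{lem:comparison}
Let $z$ be a fixed point with $V'(z)=0$, and let $x>z$. Then $\chi'_-(x)\le(x-z)/r$. If $T_+(x)\le x$, then also $\phi'_+(x)\le(x-z)/s$. The mirror statements hold for $x<z$. In particular,
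\[
\chi(x)\le\chi(z)+\frac{(x-z)^2}{2r}\qquad\text{for all }x.
\]
\end{lemma}

\begin{proof}
The properties used below are translation invariant, so take $z=0$. Set
\[
b_\pm(x)=\frac xr-\chi'_\pm(x)=\frac{T_\pm(x)-\lambda x}{\tau},\qquad l_\pm(x)=\frac x{\sigma^2}-V'_\pm(x).
\]
The $l_\pm$ are the one-sided derivatives of a convex function, and they vanish at $0$. We have $y/s-\phi'_\pm(y)=l_\pm(y)-b_\pm(y)$. So \eqref{eq:foc} becomes
\begin{equation}\label{eq:recursion}
\lambda\big(l_+(y)-b_+(y)\big)\le\frac{y-\lambda x}\tau\le\lambda\big(l_-(y)-b_-(y)\big),\qquad y\in T(x).
\end{equation}
Fix $N>0$ and let $\iota=\min(0,\inf_{(0,N]}b_-)$, which is finite. We first show that
\begin{equation}\label{eq:step}
0\le y\le N,\quad T_+(y)\le y\quad\Longrightarrow\quad l_+(y)-b_+(y)\ge\lambda\iota.
\end{equation}
Put $y'=T_+(y)\in[0,y]$. If $y'=0$, then $b_+(y)\le0$ and the claim is clear. Otherwise \eqref{eq:recursion} gives $b_+(y)\le\lambda(l_-(y')-\iota)\le l_+(y)-\lambda\iota$.

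Now let $x\in(0,N]$ and $y=T_-(x)\ge0$. If $y\ge x$, then $b_-(x)>0$. If $y<x$, monotonicity gives $T_+(y)\le y$, so \eqref{eq:recursion} and \eqref{eq:step} give $b_-(x)\ge\lambda^2\iota$. Hence $\iota\ge\lambda^2\iota$, which forces $\iota=0$. This is the first assertion, and \eqref{eq:step} is then the second.
\end{proof}

\begin{lemma}\label{lem:fixed}
If $K<K_1$, the origin is the only fixed point of any profile.
\end{lemma}

\begin{proof}
By reflection it suffices to exclude a fixed point $z>0$. By \eqref{eq:foc}, $\phi'_-(z)\le0$. Lemma~\ref{lem:comparison} at the origin gives $V'_-(z)\le z/r$ and $V(z)=2\chi(z)\le z^2/r$. Thus $m=z-\sigma^2V'_-(z)\ge z/(1+\lambda)$. By \eqref{eq:entropy2} and $K<K_1$,
\[
V(z)>\frac{\lambda(2+\lambda)m^2+(z-m)^2}{2\sigma^2}.
\]
The right side increases in $m$ for $m\ge z/(1+\lambda)^2$, and equals $z^2/r$ at $m=z/(1+\lambda)$. This is a contradiction.
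\end{proof}

\paragraph{The two-well model.}
For $k>0$ put $M=k/r$ and
\[
\phi^0(x)=\frac{x^2}{2s},\quad \chi^0(x)=\frac{x^2}{2r},\quad
\phi^1(x)=\frac M2+\frac{(x-1)^2}{2s},\quad \chi^1(x)=\frac M2+\frac{(x-1)^2}{2r}.
\]
Let $V^i=\phi^i+\chi^i$. Then $\chi^i(x)=\min_y\{\phi^i(y)+c(x,y)\}$, and for $i=0$ the unique minimizer is $\lambda x$. The functions $\chi^0,\chi^1$ cross at $t_k=(1+k)/2$. For $k\le1$ define
\begin{equation}\label{eq:theta}
J=\min_{y\ge t_k}\{\chi^0(y)+\phi^1(y)\},\qquad
\theta(k)=\frac JM=\frac12+\frac1{2k}\min_{y\ge t_k}\Big\{y^2+\frac{(1-y)^2}\lambda\Big\}.
\end{equation}
The minimum is attained at $y^\circ=\max\{t_k,1/(1+\lambda)\}\le1$. Substituting this value shows that $\theta$ is continuous and strictly decreasing on $(0,1]$, with $\theta(1)=1$. Set $\theta(k)=1$ for $k>1$, and $\theta_*=\theta(\kappa)$. Then \eqref{eq:gamma} reads
\[
\gamma=\frac{\theta_*}{2\theta_*-1}.
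\]
If $K>\sigma$, the choice $y=t_k$ and the inequality $\kappa>\sigma^2/K^2$ give
\begin{equation}\label{eq:compare}
\theta_*\le1+\frac{K^2(1-\kappa)_+^2}{4\sigma^2}<1+\frac{K^2(1-\sigma^2/K^2)^2}{4\sigma^2}=\frac{\gamma_0}{2\gamma_0-1}.
\end{equation}
This proves the inequality $\gamma>\gamma_0$ stated in Section~\ref{sec:theory}.

The next lemma says that no profile has higher barriers than the two-well model.

\begin{lemma}[Barrier bound]\label{lem:barrier}
For any profile, any $x$ and any $h>\theta_*V(x)$, there is a finite chain $x=x_0,\dots,x_\ell=0$ with $\Psi(x_i,x_{i+1})<h$ for all $i$.
\end{lemma}

\begin{proof}
We have $\Psi(x,y)\ge\max(V(x),V(y))$, and $\Psi(x,y)=V(x)$ exactly when $y\in T(x)$. Being joined by a chain with $\Psi<h$ is therefore an equivalence relation on $U=\{V<h\}$. Its classes are invariant under $T$. They are open by continuity of $\Psi$, hence also closed in $U$. Let $\mathcal C$ be the class of $0$, and suppose that the given point is not in $\mathcal C$.

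\emph{Step 1: a second well.}
Let $D\ne0$ minimize $V$ on $U\setminus\mathcal C$. It exists by compactness, and $M=V(D)$ satisfies $\theta_*M<h$. It is a local minimum of a semiconcave function, so $V'(D)=0$. If $y\in T(D)$, then $M=\Psi(D,y)\ge V(y)\ge M$. Thus $D\in T(y)$, and monotonicity forces $y=D$. So $D$ is a fixed point.

Rescale so that $D=1$. By \eqref{eq:entropy2} and Lemma~\ref{lem:comparison}, $1/(2K^2)\le M=2\chi(1)\le1/r$. Hence $k=rM\in[\kappa,1]$, and the two-well model with this $k$ has $J\le\theta_*M<h$. Semiconcavity and Lemma~\ref{lem:comparison}, at $0$ and at $1$, give
\[
V\le\min(V^0,V^1),\qquad \chi\le\min(\chi^0,\chi^1).
\]
Put $x^\circ=\lambda y^\circ$. Then $x^\circ\le t_k\le y^\circ$ and $J=\phi^0(x^\circ)+c(x^\circ,y^\circ)+\phi^1(y^\circ)$. It follows that
\[
V^0(x^\circ)\le\phi^0(x^\circ)+\chi^1(x^\circ)\le J,\qquad
V^1(y^\circ)\le\phi^1(y^\circ)+\chi^0(y^\circ)=J.
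\]
So $[0,x^\circ]\cup[y^\circ,1]\subset U$. Every fixed point $z\in[0,1]$ also lies in $U$, since
\[
V(z)=2\chi(z)\le(\chi^0+\chi^1)(t_k)\le(\chi^0+\chi^1)(y^\circ)\le J.
\]

\emph{Step 2: a separating point.}
The fixed points in $[0,1]$ form a compact subset of $U$. Let $z_1$ be the largest one in $\mathcal C$. Since $\mathcal C$ is open, there is a next one, $z_2$, and $z_2\notin\mathcal C$. For $x\in(z_1,z_2)$ we have $T(x)\subset[z_1,z_2]\setminus\{x\}$.

Suppose that $T_+(x)>x$ at such a point. Its iterates under $T_+$, stopped if they reach $z_2$, increase to a fixed point, which must be $z_2$. Each $x'\in(x,z_2)$ lies between two consecutive iterates, so monotonicity gives $T_-(x')>x'$. Consequently there is $t\in[z_1,z_2]$ with
\[
T_+(x)<x\ \text{ on }(z_1,t),\qquad T_-(x)>x\ \text{ on }(t,z_2).
\]
Orbits from the first interval reach or converge to $z_1$, and those from the second to $z_2$. Thus $U\cap[z_1,t]\subset\mathcal C$, while $U\cap[t,z_2]$ lies in the class of $z_2$. In particular $t\notin U$, so $x^\circ<t<y^\circ$.

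\emph{Step 3: a jump across $t$.}
Let $x'=\max(x^\circ,z_1)\in[z_1,t]$ and $y'=\min(y^\circ,z_2)\in[t,z_2]$. We claim that
\[
\phi(x')\le\phi^0(x^\circ)+c(x^\circ,x'),\qquad \phi(y')\le\phi^1(y^\circ)+c(y',y^\circ).
\]
If $x'=z_1$, the first bound follows from $\phi(z_1)=\chi(z_1)\le\chi^0(z_1)$. Otherwise, start from $\phi(z_1)\le\phi^0(z_1)$ and integrate $\phi'_+(x)\le x/s$ over $(z_1,x^\circ)$, as Lemma~\ref{lem:comparison} allows. The second bound is symmetric, using that lemma at $1$.

Since $x^\circ\le x'\le y'\le y^\circ$, we have $c(x^\circ,x')+c(x',y')+c(y',y^\circ)\le c(x^\circ,y^\circ)$. Therefore $\Psi(x',y')\le J<h$. So $x'$ and $y'$ belong to $U$ and are equivalent, which contradicts Step 2.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: upper bounds}

We first turn Lemmas~\ref{lem:fixed} and~\ref{lem:barrier} into inequalities for the chain that are uniform over $\mathcal G_1(K,A)$.

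\begin{lemma}\label{lem:poincare}
(i) If $K<K_1$, then $P(x,x)\le Ce^{-x^2/C}$.

(ii) For every $\theta'>\theta_*$ and every $G\in L^2(\beta)$ with $\int_0^1G(y)\,dy=0$,
\[
\int G(y)^2\rho(y)^{\theta'}dy\le C_{\theta'}\,\mathcal D(G).
\]
\end{lemma}

\begin{proof}
(i) Otherwise there are $\eta_j$ and $R_j$ with $e^{(\chi_j-\phi_j)(R_j)}>je^{-R_j^2/j}$. Lemma~\ref{lem:estimates} forces $|R_j|\to\infty$. A profile along this sequence has $\chi(1)\ge\phi(1)$. Then $1$ is a fixed point, contrary to Lemma~\ref{lem:fixed}.

(ii) Fix $\theta''\in(\theta_*,\theta')$. We claim that
\begin{equation}\label{eq:local}
\int_R^{R+1}G^2\,dy\le Ce^{\theta''V(R)}\mathcal D(G)\qquad\text{for all }R\in\R.
\end{equation}
Given points $R=y_0,\dots,y_{2\ell}=0$, let $U_i$ be independent and uniform on $[y_i,y_i+1]$. Let $\Psi^*$ be the maximum of $\Psi$ on the products of consecutive intervals. Consecutive terms of
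\[
G(U_0),\ PG(U_1),\ G(U_2),\ \dots,\ G(U_{2\ell})
\]
differ in $L^2$ by at most $(e^{\Psi^*}\mathcal D(G))^{1/2}$. The last term is centered and independent of the first. Hence
\[
\int_R^{R+1}G^2\,dy\le4\ell^2e^{\Psi^*}\mathcal D(G).
\]
The chain $R,0,0$ proves \eqref{eq:local} for bounded $R$.

If \eqref{eq:local} failed, its best constant would thus diverge along some $(\eta_j,R_j)$ with $|R_j|\to\infty$. Pass to a profile, and choose $h\in(\theta_*V(1),\theta''V(1))$. Lemma~\ref{lem:barrier} gives a chain from $1$ to $0$, whose length we make even by repeating $0$. Multiply its points by $R_j$. For large $j$, the resulting chain has $\Psi_j^*\le hR_j^2\le\theta''V_j(R_j)$. Its length is fixed, so we have a contradiction.

On $[R,R+1]$ we have $\rho^{\theta'}\le e^{-\theta'V(R)+Cw(R)}$. Now sum \eqref{eq:local} over $R\in\mathbb Z$ with these weights, using $V(R)\ge R^2/C-C$.
\end{proof}

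\noindent\emph{Step 1: control of $\mathbf{II}$.}
Lemmas~\ref{lem:estimates} and~\ref{lem:II} give $\E\,\mathbf{II}(\beta_n)\le C_an^{-a}$ for every $a<1$. If $K<K_1$, Lemma~\ref{lem:poincare}(i) allows $a=1$.

\medskip\noindent\emph{Step 2: a pathwise bound on $\mathbf I$.}
Put $\xi=\beta_n-\beta$. Choose $L$ with $\int e^{4x^2/L}d\beta\le C$, and let $\Omega=\{\int e^{x^2/L}d\xi\le1\}$. A fourth moment bound gives $\mathbf P(\Omega^c)\le Cn^{-2}$. The product coupling gives $\mathbf I(\beta_n)\le C\int w^2d\beta_n$. By Cauchy--Schwarz, $\E[\mathbf I(\beta_n)\one_{\Omega^c}]\le C/n$.

On $\Omega$, \eqref{eq:apriori} shows that \eqref{eq:semidual} has a maximizer with $|g|\le Cw^2$. Let
\[
\Theta(v)=\operatorname{sgn}(v)\min(|v|,|v|^{1/2}),\qquad G=\Theta\circ g.
\]
By adding to $g$ a constant of size at most $C$, we may assume that $\int_0^1G\,dy=0$. Then $|G|\le Cw$ and $|g|\le Cw|G|$. We use the elementary inequalities
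\[
e^v-1-v\ge\tfrac13\Theta(|v|)^2,\qquad |\Theta(v)-\Theta(v')|\le2\Theta(|v-v'|).
\]
Apply the first to $v=g(y)-\log Pe^g(x)$ and integrate against $P(x,y)\,dy$. With the second, this gives
\[
\log Pe^g(x)-Pg(x)\ge\tfrac1{12}\Var_x(G).
\]

Define
\[
\Delta(y,y')=\int P(x,y)P(x,y')\,\xi(dx),\qquad N(y)=w(y)\int w(y')|\Delta(y,y')|\,dy'.
\]
Then
\[
\int Pg\,d\xi=\iint g(y)\Delta\,dy\,dy',\qquad
\int\Var_x(G)\,\xi(dx)=\iint G(y)\big(G(y)-G(y')\big)\Delta\,dy\,dy'.
\]
Both are at most $C\int|G|N\,dy$ in absolute value. By \eqref{eq:semidual} and Lemma~\ref{lem:poincare}(ii), on $\Omega$ we obtain, for $\theta'>\theta_*$ and $0\le t\le1$,
\begin{align}
\mathbf I(\beta_n)&\le C\int|G|N\,dy-\tfrac1{12}\mathcal D(G)
\le\int\big(C|G|N-C^{-1}G^2\rho^{\theta'}\big)dy\notag\\
&\le C\int\min\big(wN,\,N^2\rho^{-\theta'}\big)dy
\le C\int wN^{1+t}\rho^{-t\theta'}dy.\label{eq:pathwise}
\end{align}

\noindent\emph{Step 3: taking expectations.}
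We have $\E\Delta(y,y')^2\le n^{-1}\int P(x,y)^2P(x,y')^2\rho(x)\,dx$. Cauchy--Schwarz, with $\int w^{-2}<\infty$, and Lemma~\ref{lem:estimates} give
\[
\E N(y)^2\le Cw(y)^2\int w(y')^4\,\E\Delta(y,y')^2\,dy'\le\frac Cnw(y)^2\int w(x)^5P(x,y)^2\rho(x)\,dx.
\]
Since $\rho(x)P(x,y)^2=\rho(y)P(y,y)P(x,x)e^{-2c(x,y)}$, it follows that
\[
\E N(y)^2\le\frac Cn\,w(y)^8\rho(y)P(y,y).
\]
Inserting this in \eqref{eq:pathwise} yields
\[
\E\,\mathbf I(\beta_n)\le\frac Cn+\frac{C}{n^{(1+t)/2}}\int w(y)^9P(y,y)^{(1+t)/2}\rho(y)^{(1+t)/2-t\theta'}dy.
\]
If $t<1/(2\theta_*-1)$, choose $\theta'$ so that the exponent of $\rho$ is positive. The integral is then bounded by Lemma~\ref{lem:estimates}, and $(1+t)/2$ can be taken arbitrarily close to $\gamma$.

If $K<K_1$, then $\theta_*=1$ and we take $t=1$. Since $\rho^{-1}\le e^{Cw^2}$, Lemma~\ref{lem:poincare}(i) bounds the integral when $\theta'$ is close to one. Integrating over directions proves the upper bounds in (a) and (c). \qed

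\subsection{Proof of Theorem~\ref{thm:main}: lower bounds}

Lemma~\ref{lem:II} gives the lower bound in (a), and those in (c) when $\kappa\ge1$. For the other cases we use $e^v\le1+v+v^2$, valid for $|v|\le1$. By \eqref{eq:semidual}, every $g$ of oscillation at most one satisfies
\begin{equation}\label{eq:test}
\mathbf I(\beta_n)\ge-\int Pg\,d(\beta_n-\beta)-\int\Var_x(g)\,d\beta_n(x).
\end{equation}

For $R_j\to\infty$ let $\omega_j=e^{-R_j^2/(2K^2)}$. We use either the sequence of two-point laws $(1-\omega_j)\delta_0+\omega_j\delta_{R_j}$, or the single law
\[
\eta^*=\Big(1-\sum_{j\ge1}2^{-j}\omega_j\Big)\delta_0+\sum_{j\ge1}2^{-j}\omega_j\delta_{R_j},\qquad R_j=j!.
\]
All of them satisfy $\E e^{X^2/(2K^2)}\le2$. Placed on the first coordinate axis, they belong to $\mathcal G_d(K,2)$.

Project on a direction with first coordinate $a\in(0,1]$, and use the scale $L_j=aR_j$. In both cases, every resulting profile has
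\begin{equation}\label{eq:twowell}
V=\min(V^0,V^1),\qquad k=\kappa/a^2,\qquad e^{-ML_j^2}=\omega_j.
\end{equation}
For $\eta^*$ this holds because the earlier atoms lie at distance $o(L_j)$ from zero, while the later ones have total mass at most $\omega_j^{(j+1)^2}$. Any set of directions $\{a>a_0\}$ with $a_0<1$ has positive $u_d$-measure. By Fatou's lemma, it suffices to prove each divergence statement below for every fixed $a$ close to one.

\subsubsection{Optimality of the exponent for $K>K_2$}

Take $a$ close enough to one that $k<1$, and consider a profile satisfying \eqref{eq:twowell}. Lemma~\ref{lem:comparison} gives $\chi\le\chi^0$, so $\phi\ge\phi^0$ wherever $V=V^0$. The functions $V^0,V^1$ cross at $1/2+M\sigma^2<t_k<1$. In particular $V(1)=M$ and $V'(1)=0$.

The point $1$ is fixed. Indeed, if $y\in T(1)$ and $y\neq1$, then $V(y)\le M<V^1(y)$, so $V(y)=V^0(y)$. This would give $\chi(1)\ge\chi^0(1)>M/2$, whereas $\chi\le V/2$ everywhere. Lemma~\ref{lem:comparison} now yields $\chi\le\chi^1$, and hence $\phi\ge\phi^1$ on $[t_k,\infty)$.

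Let $x\le t_k\le y$. If $V(x)=V^0(x)$, then $\Psi(x,y)\ge\chi^0(y)+\phi^1(y)\ge J$. Otherwise,
\[
\Psi(x,y)\ge V^1(x)\ge V^1(t_k)=\chi^0(t_k)+\phi^1(t_k)\ge J.
\]
These bounds hold for every subsequential profile. For $B=[t_kL_j,\infty)$, Laplace's method therefore gives
\[
\beta(B)=\omega_j^{1+o(1)},\qquad \mathcal D(\one_B)\le2\pi(B^c\times B)\le\omega_j^{\theta(k)-o(1)}.
\]
As $\theta(k)>1$, the variance $v=\Var_\beta(P\one_B)=\Var_\beta(\one_B)-\mathcal D(\one_B)$ equals $\omega_j^{1+o(1)}$.

Take $n=n_j=\lceil\omega_j^{1-2\theta_*}\rceil$, which does not depend on $a$. Then $nv\to\infty$. The variable $\int P\one_B\,d(\beta_n-\beta)$ has variance $v/n$ and fourth moment at most $3v^2/n^2+v/n^3$. By H\"older's inequality, its mean absolute value is eventually at least $\frac12\sqrt{v/n}=\omega_j^{\theta_*+o(1)}$.

Use \eqref{eq:test} with $g=\pm t\one_B$ and the favorable sign, where $t=\omega_j^{\theta_*-\theta(k)+\delta}\le1$ and $\delta>0$. We get
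\[
\E\,\mathbf I(\beta_n)\ge\frac t2\sqrt{\frac vn}-t^2\mathcal D(\one_B)\ge n^{-\frac{2\theta_*-\theta(k)+\delta}{2\theta_*-1}-o(1)}.
\]
The fraction in the exponent tends to $\gamma$ as $a\to1$ and $\delta\to0$. Hence $n_j^{\gamma'}\mathcal E_{n_j}\to\infty$ for every $\gamma'>\gamma$. The two-point laws with $\omega_j=j^{-1/(2\theta_*-1)}$ give the worst-case bound at all sample sizes. The law $\eta^*$ gives the last assertion of (c). \qed

\subsubsection{Failure of the rate $1/n$ for $K>K_1$}

The classes increase with $K$, so assume $K_1<K<K_2$. We use $\eta^*$. For $a$ close to one,
\[
1<k<k_1:=\frac{K_2^2}{K_1^2}=\frac{(1+\lambda)(2+\lambda)}2.
\]
Pass to a subsequence along which a profile exists.

\medskip\noindent\emph{Step 1: a fixed point on a slope.}
The quadratic $V^1-2\chi^0$ is positive on $[0,1]$ and equals $(k-k_1)/r<0$ at $1+\lambda$. Let $z\in(1,1+\lambda)$ be its first positive zero. Since $V^0>2\chi^0$ away from $0$, we have $V=V^1$ near $z$. Also $V>2\chi^0\ge2\chi$ on $(0,z)$, so this interval contains no fixed point.

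Next, $T_+(x)\le x$ for every $x>0$. Suppose instead that $x<y\in T(x)$. Then $T_-(y)\ge y$, so \eqref{eq:foc} gives $V'_-(y)<0$, and hence $y<1$. As $y$ is not fixed, the argument can be repeated from $y$. It produces an increasing orbit whose limit is a fixed point in $(0,1]$, which is impossible.

Now let $x\in(0,z]$ and $y\in T(x)\setminus\{z\}$. The function $V^1-\chi^0$ has derivative $(y-1-\lambda)/s$, so it decreases strictly up to $z$. If $V(y)=V^1(y)$, we would have
\[
\chi(x)\ge\phi(y)\ge(V^1-\chi^0)(y)>\chi^0(z)\ge\chi^0(x),
\]
which is false. Thus $V(y)=V^0(y)$, and $\chi^0(x)\ge\chi(x)\ge\phi^0(y)+c(x,y)$. This forces $y=\lambda x$ and $\chi(x)=\chi^0(x)$. By continuity $\chi=\chi^0$ on $[0,z]$, so $z$ is fixed, and
\begin{equation}\label{eq:kink}
T(z)=\{\lambda z,z\},\qquad \phi'_-(z)=V'(z)-\frac zr<0<V'(z)=\phi'_+(z).
\end{equation}

\noindent\emph{Step 2: $P$ is not Hilbert--Schmidt.}
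Choose a compact interval $W\subset(\lambda z,\infty)$, with $z$ in its interior, on which $z$ is the only minimizer of $\phi$. Let $W_j=L_jW$, and let $(\tilde X_j,\tilde Y_j)$ have law $\pi$ conditioned on $W_j^2$. By Laplace's method, $\tilde X_j/L_j\to z$ in probability, and the conditional density on the boundary of $W_j^2$ is exponentially small in $L_j^2$. Integrating
\[
(\partial_x+\partial_y)e^{-\Psi_j(x,y)}=-\big(\phi_j'(x)+\phi_j'(y)\big)e^{-\Psi_j(x,y)}
\]
over $W_j^2$ shows that $\E\phi'_j(\tilde X_j)\to0$. By semiconcavity and bounded convergence, $\E V'_j(\tilde X_j)/L_j\to V'(z)$. Hence $\E\chi'_j(\tilde X_j)/L_j\to V'(z)$.

On the other hand, $\tau\chi_j'(x)=\int(x-y)P(x,y)\,dy$. If $x_j/L_j\to z$, the law $P(x_j,\cdot)$ rescaled by $L_j$ concentrates on $T(z)$ and has bounded second moment. Since $(1-\lambda)/\tau=1/r$,
\[
\frac{\chi_j'(x_j)}{L_j}=\frac zr\big(1-P\one_{W_j}(x_j)\big)+o(1).
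\]
Comparing the two computations and using \eqref{eq:kink}, we find
\[
\E\,P\one_{W_j}(\tilde X_j)\longrightarrow1-\frac{rV'(z)}z>0.
\]
The compression $P_j=\one_{W_j}P\one_{W_j}$ is a positive semidefinite operator on $L^2(\beta)$. Therefore
\[
\E\,P\one_{W_j}(\tilde X_j)=\frac{\langle P_j1,P_j1\rangle}{\langle1,P_j1\rangle}\le\|P_j\|_{\mathrm{op}}.
\]
The intervals $W_j$ are eventually disjoint, and $\|P_j\|_{\mathrm{op}}$ stays bounded away from zero. Hence $\|P\|_{\mathrm{HS}}=\infty$.

\medskip\noindent\emph{Step 3: conclusion.}
Let $1,g_1,g_2,\dots$ be an orthonormal basis of $L^2(\beta)$ made of bounded functions. Fix $m$, and put
\[
\zeta_i=\int Pg_i\,d(\beta_n-\beta),\qquad g=-\frac12\sum_{i\le m}\zeta_ig_i.
\]
With probability tending to one, $g$ has oscillation at most one. Use \eqref{eq:test}, the bound $\Var_x(g)\le P(g^2)(x)$, and the law of large numbers for the functions $P(g_ig_{i'})$. On that event they give
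\[
\mathbf I(\beta_n)\ge\big(\tfrac14-o_{\mathbf P}(1)\big)\sum_{i\le m}\zeta_i^2.
\]
Since $\mathbf I\ge0$, the central limit theorem and Fatou's lemma yield
\[
\liminf_{n\to\infty}n\,\E\,\mathbf I(\beta_n)\ge\frac14\sum_{i\le m}\|Pg_i\|_{L^2(\beta)}^2.
\]
By Step 2, the right side tends to infinity with $m$. This proves (b) and completes the proof of Theorem~\ref{thm:main}. \qed

\end{document}
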